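\documentclass[10pt,reqno]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Half-Window Law from Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The current state of a hidden process with two regimes can be estimated by thresholding the average of the last \(m\) observations. The half-window law of Pambukyan and Nersisyan bounds the error of this decoder by the single-regime error plus half the expected number of switches in the window, and gives a nearly matching lower bound for rarely switching Markov chains. Its proof treats two cases by different methods, one for stochastically ordered observations and one for Markov switching. We give a single short proof of the whole theorem. Deleting the first or the last entry of a stationary window leaves blocks with the same law, and it follows in a few lines that the decoder misses the oldest regime exactly as often as the current one. No monotonicity, pairing of switch positions or time reversal is needed. As a result, the upper bound, and the error probability \(1/2\) for windows whose ends lie in different regimes, hold for every stationary switching law without any ordering of the emission laws.
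\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A moving average is often used to track a hidden state that changes from time to time. Lengthening the window reduces the noise, at the price of including observations from a regime that has already ended. Pambukyan and Nersisyan \cite{PN} determined this price for two regimes. Their main theorem, the half-window law \cite[Theorem~3.2]{PN}, charges half an error for each switch in the window.

They prove the law under either of two hypotheses. When the emission laws are stochastically ordered, they decompose according to the age of the current regime, use monotonicity to reduce to windows with one switch, and pair each such window with a mirrored one. When the switching is Markov, they reverse time. The first argument requires monotone error probabilities and the second a reversible process, so neither covers the other case.

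Both arguments can be replaced by one observation. The law of a window average depends on the regime path only through the number of visits to regime~2. In \emph{every} stationary two-valued sequence, reversible or not, this number has the same joint law with the first entry of the window as with the last. The decoder is therefore equally accurate for the two ends of the window. If the window contains one switch, the decoder is wrong about exactly one end, and this is the factor one half.

\subsection{Main results}

Write \(\bar s\) for the switch rate and \(\bar P(m)\) for the error on a window of length \(m\) without switches, averaged over the stationary law of the regime.

\emph{The half-window law} (Section~\ref{sec:law}). For stationary switching and conditionally independent observations, the error is at most
\[
A(m)=\bar P(m)+\bar s\,\frac{m-1}{2},
\]
and it equals \(1/2\) given that the oldest and current regimes differ. Under Markov switching it is at least \(p_{\min}^{m-1}A(m)\), where \(p_{\min}\) is the smaller of the two probabilities of staying in a regime (Theorem~\ref{thm:main}). This contains every assertion of \cite[Theorem~3.2]{PN}, two of them under weaker hypotheses (Table~\ref{tab:comparison}). The proof relies on no outside result.

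\emph{The optimal window} (Section~\ref{sec:optimal}). The main application of the law is the optimal error \(\bar s\log(1/\bar s)/(2I)\,(1+o(1))\) for rare switches, with \(I\) a Chernoff exponent \cite[Corollary~3.3]{PN}. We include a short derivation (Corollary~\ref{cor:window}), which does without the comparison lemma \cite[Lemma~A.5]{PN}.

\subsection{Related work}

\emph{Window decoders.} The model, the notation and the statement of the law are those of \cite{PN}, and we know of no other earlier proof. Once the two ends of the window are known to play the same role, our deductions are a condensed form of those made in \cite{PN} for Markov chains, namely halving the event that the ends differ, counting switches for the upper bound, and keeping the paths with one switch for the lower bound. Our contribution is to obtain the symmetry of the ends from stationarity. This replaces the time reversal and makes the whole argument for ordered laws unnecessary.

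\emph{Stationary sequences.} The counting identity \eqref{eq:count} behind this symmetry belongs to the classical theory of recurrence, and we claim no novelty for it. Its case \(k=1\) is the usual step in the proof of Kac's recurrence theorem \cite{Kac1947}. In general it is a discrete form of the Palm--Khinchin equations \cite[Section~3.4]{DaleyVereJones2003}, and the symmetry can also be deduced from the stationarity of successive return times \cite[Chapter~6]{Breiman1968} (see also \cite{Kasteleyn1987}). Jan{\ss}en and Segers \cite[Proposition~3.1]{JanssenSegers} prove a counterpart with infinite horizon for clusters of extremes. Arola-Fern\'andez and Lacasa \cite{ArolaLacasa} note that a binary word whose only switch is at one end is as frequent as its reversal, while other words need not be. For finite Markov chains in continuous time, Pemmasani \cite[Theorem~C]{Pemmasani} determines the functions of the state whose conditional mean given the occupation times is the same at both ends.

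\section{Model and Decoder}\label{sec:model}

Let \((E_t)\) be a stationary process with values in \(\{1,2\}\), and put
\[
\pi_i:=\PP(E_t=i),\qquad \bar s:=\PP(E_{t+1}\neq E_t).
\]
Conditionally on the entire regime path, the observations \(Y_s\) are independent and \(Y_s\) has law \(F_{E_s}\). The laws \(F_1\) and \(F_2\) have means \(\mu_1<\mu_2\) and are otherwise arbitrary. For \(1\le m\le t\), the decoder compares the average of \(Y_{t-m+1},\ldots,Y_t\) with \(\theta:=(\mu_1+\mu_2)/2\). It returns \(\widehat E_t=2\) above \(\theta\) and \(\widehat E_t=1\) below \(\theta\), and tosses an independent fair coin at \(\theta\). Its error
\[
P(m):=\PP(\widehat E_t\neq E_t)
\]
does not depend on \(t\).

Let \(P^{(i)}(m)\) be the probability that the decoder fails to return \(i\) on \(m\) independent draws from \(F_i\), and set
\[
\bar P(m):=\pi_1P^{(1)}(m)+\pi_2P^{(2)}(m),
\qquad
A(m):=\bar P(m)+\bar s\,\frac{m-1}{2}.
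\]
The number \(N\) of switches among the \(m-1\) transitions of the window has mean \(\bar s(m-1)\). The windows with \(N=0\) contribute to the error the amount
\begin{equation}
B(m):=\PP(\widehat E_t\neq E_t,\ N=0)=\sum_i\PP(N=0,\ E_t=i)\,P^{(i)}(m)\le\bar P(m).
\label{eq:B}
\end{equation}
When \((E_t)\) is a Markov chain, \(Q\) denotes its transition matrix, \(p_{\min}:=\min\{Q_{11},Q_{22}\}\) and \(\lambda:=Q_{11}+Q_{22}-1\). We use the convention \(0^0=1\).

\begin{table}[ht]
\centering
\small
\caption{Hypotheses needed in addition to stationarity and conditional independence.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Assertion & In \cite[Theorem~3.2]{PN} & In Theorem~\ref{thm:main}\\
\midrule
\(P(m)\le A(m)\) & ordered emission laws or Markov switching & none\\
Error \(1/2\) when the ends differ & Markov switching & none\\
Formulas and bounds involving \(Q\) & Markov switching & Markov switching\\
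\bottomrule
\end{tabular}
\end{table}

\section{Stationary Switching: The Half-Window Law}\label{sec:main}

\subsection{The half-window law}\label{sec:law}

Part~(i) below holds for every switching law, and part~(ii) evaluates it for a Markov chain.

\begin{theorem}[Half-window law]
\label{thm:main}
In the model of Section~\ref{sec:model}, let \(1\le m\le t\).
\begin{enumerate}[label=(\roman*)]
\item For every stationary process \((E_t)\),
\begin{equation}
\PP\bigl(\widehat E_t\neq E_t,\ E_{t-m+1}\neq E_t\bigr)=\tfrac12\,\PP(E_{t-m+1}\neq E_t)
\label{eq:half}
\end{equation}
and
\begin{equation}
B(m)+\tfrac12\,\PP(E_{t-m+1}\neq E_t)\le P(m)\le B(m)+\bar s\,\frac{m-1}{2}\le A(m).
\label{eq:bounds}
\end{equation}
\item For a stationary Markov chain, both sides of \eqref{eq:half} equal \(\pi_1\pi_2(1-\lambda^{m-1})\), and
\[
p_{\min}^{\,m-1}A(m)\le\sum_i\pi_iQ_{ii}^{\,m-1}P^{(i)}(m)+\pi_1\pi_2\bigl(1-\lambda^{m-1}\bigr)\le P(m)\le A(m).
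\]
\end{enumerate}
\end{theorem}

\begin{proof}
By stationarity we may take \(t=m\), so that the window is \(\{1,\ldots,m\}\). Write \(D:=\widehat E_m\) for the decision.

\emph{The two ends.} Let \(C\) be the number of visits to regime~2 in the window. Deleting the entry at \(r\in\{1,m\}\) takes this count from at least \(k\) to less than \(k\) exactly when \(C=k\) and \(E_r=2\). Hence
\begin{equation}
\PP(C=k,\ E_r=2)=\PP(C\ge k)-\PP\bigl(C-\one\{E_r=2\}\ge k\bigr).
\label{eq:count}
\end{equation}
For either \(r\), the variable \(C-\one\{E_r=2\}\) counts the visits in \(m-1\) consecutive steps, so by stationarity the right-hand side does not depend on \(r\). Thus \((C,E_1)\) and \((C,E_m)\) have the same law. Given the regime path, the window sum consists of \(C\) independent draws from \(F_2\) and \(m-C\) from \(F_1\), so the conditional law of \(D\) depends only on \(C\). Therefore
\begin{equation}
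\PP(D\neq E_1)=\PP(D\neq E_m)=P(m).
\label{eq:ends}
\end{equation}

\emph{Part (i).} The two events in \eqref{eq:ends} coincide on \(\{E_1=E_m\}\) and are complementary on \(\{E_1\neq E_m\}\). Each therefore takes half the probability of \(\{E_1\neq E_m\}\), which is \eqref{eq:half}. Adding the errors on the disjoint event \(\{N=0\}\) gives the lower bound in \eqref{eq:bounds}. For the upper bound,
\[
\one\{D\neq E_1\}+\one\{D\neq E_m\}\le2\cdot\one\{D\neq E_m,\ N=0\}+N,
\]
since the two sides are equal for \(N\le1\) and the left side is at most \(2\). Taking expectations gives \(2P(m)\le2B(m)+\bar s(m-1)\), and \(B(m)\le\bar P(m)\) by \eqref{eq:B}.

\emph{Part (ii).} A two-state chain has \((Q^{m-1})_{ij}=\pi_j(1-\lambda^{m-1})\) for \(i\neq j\). Each of the \(m-1\) paths with a single switch, from \(i\) to \(j\), has probability at least \(\pi_iQ_{ij}\,p_{\min}^{m-1}\), and \(\pi_1Q_{12}+\pi_2Q_{21}=\bar s\). The two terms on the left of \eqref{eq:bounds} are therefore
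\begin{align*}
B(m)&=\sum_i\pi_iQ_{ii}^{\,m-1}P^{(i)}(m)\ge p_{\min}^{\,m-1}\bar P(m),\\
\tfrac12\,\PP(E_1\neq E_m)&=\pi_1\pi_2\bigl(1-\lambda^{m-1}\bigr)\ge\tfrac12\,\PP(N=1)\ge p_{\min}^{\,m-1}\,\bar s\,\frac{m-1}{2}.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Other decoders]
\label{rem:decoders}
The proof applies unchanged to any decoder that is invariant under permutations of the window, with observations in any measurable space, because the conditional law of such a decision again depends only on \(C\).

Under Markov switching, time reversal gives \eqref{eq:ends} for all decoders that are invariant under reversing the window, as noted in \cite{PN}. This does not extend to general stationary switching. Repeat the word \(112122\) periodically with a uniformly random phase, an irreversible pattern that also appears in \cite{ArolaLacasa}, and take noiseless observations and \(m=4\). The only windows whose ends differ are \(1212\) and \(2211\). The decoder that returns \(2\) exactly when the observations alternate is invariant under reversal and is right on both. A window average cannot tell them apart, so it is right on one of them on average, as \eqref{eq:half} requires.
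\end{remark}

\subsection{The optimal window}\label{sec:optimal}

The following statements are parts~(i) and~(iii) of \cite[Corollary~3.3]{PN} for general emission laws.

\begin{corollary}[Optimal window]
\label{cor:window}
Let \((E_t)\) be a stationary Markov chain with \(\bar s>0\), let \(P^\star:=\inf_{m\ge1}P(m)\), and let \(m_A\) be a minimizer of \(A\).
\begin{enumerate}[label=(\roman*)]
\item If \(p_{\min}>0\), then \(P(m_A)\le p_{\min}^{-(m-1)}P(m)\) for every \(m\ge1\).
\item Fix \(F_1\) and \(F_2\). Suppose that each has a moment generating function that is finite near zero, and gives positive mass to both \((-\infty,\theta)\) and \((\theta,\infty)\). Put
\[
I_1:=-\log\inf_{u\ge0}\EE_{F_1}e^{u(Y-\theta)},
\qquad
I_2:=-\log\inf_{u\ge0}\EE_{F_2}e^{u(\theta-Y)},
\qquad
I:=\min\{I_1,I_2\}\in(0,\infty).
\]
As \(Q_{12},Q_{21}\to0\) with a fixed ratio, \(P^\star\) is eventually attained, and for any minimizer \(m^\star\) of \(P\),
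\[
P^\star=\frac{\bar s\log(1/\bar s)}{2I}\,(1+o(1)),
\qquad
m^\star,\ m_A=\frac{\log(1/\bar s)}{I}\,(1+o(1)).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:proof}. The first term of the lower bound in \eqref{eq:bounds} rules out short windows. The second term increases with \(m\) when switches are rare, so it rules out all long windows in one step.

\section{Discussion}\label{sec:discussion}

Pambukyan and Nersisyan ask which features of a switching law, other than its rate, determine the error \cite[Section~7]{PN}. Identity \eqref{eq:count} gives an exact answer for two regimes. Let \(C_n\) be the number of visits to regime~2 in \(n\) consecutive steps, and let \(g(k)\) be the probability that the decoder returns \(2\) when \(k\) of its \(m\) observations come from \(F_2\). By \eqref{eq:count}, the window has \(k\) such observations and ends in regime~2 with probability \(q_k:=\PP(C_m\ge k)-\PP(C_{m-1}\ge k)\), so
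\[
P(m)=\sum_{k=0}^m\Bigl[\bigl(1-g(k)\bigr)\,q_k+g(k)\bigl(\PP(C_m=k)-q_k\bigr)\Bigr].
\]
The switching law thus enters only through the two marginal laws of \(C_{m-1}\) and \(C_m\).

The symmetry between the ends is specific to two regimes. For the deterministic cycle \(1\to2\to3\to1\) with a uniformly random phase, the numbers of visits in a window of length two already reveal which regime is current. Our argument therefore does not replace the analysis of three or more regimes in \cite[Section~4]{PN}. Nor does it apply to unequal weights, for which the law of the decision depends on where the visits occur.

\appendix

\section{Proof of Corollary~\ref{cor:window}}\label{app:proof}

We use the lower bound of Cram\'er's theorem \cite[Theorem~2.2.3]{DemboZeitouni1998}, as does \cite{PN}. It states that if \(\bar Y_m\) is the average of \(m\) independent copies of a real random variable \(Y\), and \(\Lambda^*(x):=\sup_{u\in\RR}\{ux-\log\EE e^{uY}\}\), then
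\[
\liminf_{m\to\infty}\frac1m\log\PP(\bar Y_m\in G)\ge-\inf_{x\in G}\Lambda^*(x)
\qquad\text{for every open set }G\subset\RR.
\]

\begin{proof}[Proof of Corollary~\ref{cor:window}]
(i) By Theorem~\ref{thm:main}(ii), \(P(m_A)\le A(m_A)\le A(m)\le p_{\min}^{-(m-1)}P(m)\).

(ii) The fixed ratio keeps \(\pi_1,\pi_2>0\) constant. Put \(L:=\log(1/\bar s)/I\), so that \(L\to\infty\) and \(\bar sL\to0\), and fix \(\eta\in(0,1)\).

\emph{Single-regime errors.} The rate function \(\Lambda^*\) of \(F_i\) equals \(I_i\) at \(\theta\). It is convex, and it is finite near \(\theta\) because \(F_i\) has mass on both sides of \(\theta\), so it is continuous at \(\theta\). Cram\'er's bound for the open half-line beyond \(\theta\) then gives \(\liminf_m m^{-1}\log P^{(i)}(m)\ge-I_i\). Also \(P^{(i)}(m)>0\) for every \(m\), and \(P^{(i)}(m)\le e^{-I_im}\) by Chernoff's bound. Hence there is \(c_\eta>0\), independent of \(\bar s\), with
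\[
c_\eta\,e^{-(1+\eta)Im}\le\bar P(m)\le e^{-Im},\qquad m\ge1.
\]
In particular, for \(m_0:=\lceil L\rceil\),
\begin{equation}
P(m_0)\le A(m_0)\le\bar s+\frac{\bar sL}{2}=\frac{\bar sL}{2}\,(1+o(1)).
\label{eq:candidate}
\end{equation}

\emph{Short windows.} For small \(\bar s\) and all \(m\le(1-\eta)L\), we have \(\PP(N=0,\ E_t=i)\ge\pi_i-\bar sL\ge\pi_i/2\), and so
\begin{equation}
P(m)\ge B(m)\ge\tfrac12\bar P(m)\ge\tfrac12c_\eta\,\bar s^{\,1-\eta^2}.
\label{eq:short}
\end{equation}
The ratio of the right-hand side to \(\bar sL\) tends to infinity.

\emph{Long windows.} Since \(1-\lambda=Q_{12}+Q_{21}=\bar s/(2\pi_1\pi_2)\), eventually \(0<\lambda<1\). For each fixed \(c>0\), Theorem~\ref{thm:main}(ii) gives
\begin{equation}
\inf_{m\ge cL}P(m)\ge\pi_1\pi_2\bigl(1-\lambda^{cL-1}\bigr)=c\,\frac{\bar sL}{2}\,(1+o(1)).
\label{eq:long}
\end{equation}

\emph{Conclusion.} Compare \eqref{eq:candidate} with \eqref{eq:short}, and with \eqref{eq:long} for \(c=1+\eta\). For small \(\bar s\), every \(m\) with \(|m-L|\ge\eta L\) satisfies
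\[
A(m)\ge P(m)>A(m_0)\ge P(m_0).
\]
Thus \(P\) and \(A\) attain their infima, and all their minimizers satisfy \(|m-L|<\eta L\). Now \eqref{eq:long} with \(c=1-\eta\) gives \(P^\star\ge(1-\eta)(\bar sL/2)(1+o(1))\), and \eqref{eq:candidate} gives \(P^\star\le(\bar sL/2)(1+o(1))\). Since \(\eta\) is arbitrary, both asymptotic formulas follow.
\end{proof}

\end{document}
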